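# A Short Proof that Hardness of Learning Derandomizes RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Köbler, Lindner and Schuler derived subexponential-time approximations for $\mathcal{RP}$, at infinitely many input lengths, from the hardness of learning boolean circuits with membership queries under the uniform distribution. We give a short self-contained proof of their theorem, in which the target circuit is evaluated on bit sequences of prime period.

## 1 Introduction

Computational hardness can often serve as a substitute for random bits. This was first shown for cryptographic hardness [Yao82, BM84], then for circuit lower bounds [NW94], and later for the uniform assumption $\mathcal{EXP} \neq \mathcal{BPP}$ [IW98]. Hard learning problems are another source. Blum, Furst, Kearns and Lipton [BFKL93] built pseudorandom generators from concept classes that are hard to learn on average. Köbler, Lindner and Schuler [KLS99] showed that worst-case hardness of learning circuits suffices to approximate $\mathcal{RP}$ in subexponential time. Turning statistical tests into learners has since become a standard technique; see [CIKK16] and the survey [GNO26].

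In this paper we reprove the theorem of [KLS99], with the same hypothesis and conclusion. The original proof rests on four lemmas: a construction of designs from [NW94], a uniform reconstruction algorithm from [IW98], a sampling lemma, and a padding reduction to circuits of linear size. The theorem can also be deduced from the main result of [IW98], because its hypothesis implies $\mathcal{NP} \not\subseteq \mathcal{BPP}$ by Occam's razor [BEHW87]. That route even covers $\mathcal{BPP}$, but besides designs and reconstruction it needs hardness amplification and the self-reducibility of the permanent. Our proof invokes none of these results. It takes from the literature only Chebyshev's inequality and a polynomial bound on the $k$th prime.

The idea is to feed the $a$th input of the target with a random bit sequence whose period is the $a$th prime. No design has to be computed: its role is played by the fact that a positive integer $t$ has at most $\log_2 t$ prime divisors. The distribution of these sequences is invariant under shifts, so the value to be predicted can always be placed at time $0$. The hypothesis is then a single formula, analyzed by a single identity. We also let the simulation try circuits of all small arities and sizes. This removes the padding reduction, and one final test replaces the two nested sampling stages of the original learner.

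The underlying principles are not new. Our generator is of Nisan–Wigderson type, and tabulating the remaining output bits is the idea of [NW94]. Filling the tables by membership queries comes from [IW98], the hybrid predictor from [Yao82], and prediction backwards along an orbit from [BM84]. Trying all small circuits in the simulation is the idea of [KLS99]. Combining periodic sequences by a boolean function is classical in stream ciphers [Can05], and residues modulo primes have been used to obtain sets with small intersections in group testing [EGH07]. Our contribution is the short proof that results from putting them together.

## 2 Preliminaries

**Probability.** For a finite set $S$, the notation $X \in_{\mathcal U} S$ means that $X$ is uniformly distributed on $S$. Variables introduced in this way are independent. An ensemble $D$ of distributions $D_n$ on $\{0,1\}^n$ is *polynomial-time samplable* if some probabilistic algorithm, given $n$, draws from $D_n$ in time polynomial in $n$. By Chebyshev's inequality, the relative frequency of an event in $\ell$ independent trials differs from its probability by more than $\eta$ with probability at most $1/(4\ell\eta^2)$.

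**Primes.** Let $p_1 < p_2 < \cdots$ be the primes. The elementary bound $p_k = O(k \log k)$ [HW79, Theorem 9] gives $p_1 + \cdots + p_k = O(k^3)$. Any polynomial bound would serve.

**Learning.** The *size* of a circuit is the length of its description. The *advantage* of a hypothesis $h$ for a target $f : \{0,1\}^k \to \{0,1\}$ is
$$\mathrm{adv}(h) = \Pr\big(h(U) = f(U)\big) - \tfrac12, \qquad U \in_{\mathcal U} \{0,1\}^k .$$
A learner receives $k$, a bound $s$ on the circuit size of $f$, and a confidence parameter $\delta > 0$. It may request random examples $(U, f(U))$ and make membership queries to $f$.

We call boolean circuits *weakly learnable* if some probabilistic learner runs in time polynomial in $k$, $s$ and $1/\delta$ and, for every such target, outputs with probability at least $1-\delta$ a circuit of advantage at least $1/g(k,s)$, where $g$ is a fixed polynomial. We call them *learnable* if the learner, given also $\epsilon > 0$, achieves advantage at least $1/2-\epsilon$ in time that is also polynomial in $1/\epsilon$. Thus both terms refer to polynomial time, membership queries and the uniform distribution.

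The next result is needed only for the closing corollary.

**Theorem 1 ([BL93]).** *If boolean circuits are weakly learnable, then they are learnable.*

**Subexponential-time approximations.**

**Definition ([KLS99], cf. [IW98]).** A deterministic machine $M$ *weakly approximates* a language $L$ if, for each polynomial-time samplable ensemble $D$ and each positive polynomial $q$, infinitely many $n$ satisfy
$$\Pr\big(M(X) \neq L(X)\big) < \frac{1}{q(n)},$$
where $X$ is drawn from $D_n$. We say that $L$ has *weak subexponential-time approximations* if for each $\gamma > 0$ some $2^{n^\gamma}$-time bounded machine weakly approximates it.

## 3 Derandomization of $\mathcal{RP}$

Our goal is the main theorem of [KLS99].

**Theorem 2.** *If boolean circuits are not weakly learnable, then every language in $\mathcal{RP}$ has weak subexponential-time approximations.*

We begin with the sequences on which the target will be evaluated.

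**Definition.** A *stream of width $k$* is a sequence $z = (z_t)_{t \in \mathbb Z}$ of strings $z_t \in \{0,1\}^k$ such that, for $a = 1, \ldots, k$, the $a$th bit of $z_t$ depends only on $t \bmod p_a$. The set of these streams is denoted by $S_k$. For $u \in \{0,1\}^k$, let $z^u$ be the stream obtained from $z$ by setting the $a$th bit of $z_t$ to $u_a$ whenever $p_a$ divides $t$.

A stream is stored as $p_1 + \cdots + p_k$ freely chosen bits. One may picture $k$ wheels, the $a$th carrying $p_a$ bits, that all advance by one position per time step. Passing to $z^u$ writes $u$ over the bits visible at time $0$. For $Z \in_{\mathcal U} S_k$ and $U \in_{\mathcal U} \{0,1\}^k$ we have three properties.

- **(a)** Shifting $Z$ in time does not change its distribution, since a shift permutes $S_k$.
- **(b)** The pair $(Z^U, U)$ is distributed as $(Z, Z_0)$, since $k$ stored bits are replaced by fresh random bits and $Z^U_0 = U$.
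- **(c)** For fixed $z$ and $t \geq 1$, the string $z^u_t$ depends on at most $\log_2 t$ bits of $u$, namely those $u_a$ for which $p_a$ divides $t$.

Now let $f : \{0,1\}^k \to \{0,1\}$ be a target and let $T : \{0,1\}^r \to \{0,1\}$ be a circuit. For $1 \leq i \leq r$, $w \in \{0,1\}^r$ and $z \in S_k$, define the hypothesis
$$h_{i,w,z}(u) = w_i \oplus T\big(w_1 \cdots w_i \, f(z^u_1) \cdots f(z^u_{r-i})\big). \tag{1}$$
By (c), the function $u \mapsto f(z^u_t)$ is given by a table with at most $t$ entries, each of which costs one membership query. So from $T$, $i$, $w$ and $z$ we can build an ordinary circuit for $h_{i,w,z}$ in polynomial time, with fewer than $r^2$ queries.

**Lemma 3.** *Suppose that $T$ accepts at least $2/3$ of its inputs but rejects $f(z_1) \cdots f(z_r)$ for every $z \in S_k$. Then there is an index $i$ such that, for $W \in_{\mathcal U} \{0,1\}^r$ and $Z \in_{\mathcal U} S_k$,*
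$$\mathsf E\big[\mathrm{adv}(h_{i,W,Z})\big] \geq \frac{2}{3r}.$$

*Proof.* For $0 \leq i \leq r$ put
$$B_i = T\big(W_1 \cdots W_i \, f(Z_1) \cdots f(Z_{r-i})\big), \qquad P_i = \mathsf E[B_i].$$
Since $P_0 = 0$ and $P_r \geq 2/3$, some $i \geq 1$ satisfies $P_i - P_{i-1} \geq 2/(3r)$.

Let $A$ be the indicator of the event $W_i = f(Z_0)$. It is a uniform bit, independent of $(W_1, \ldots, W_{i-1}, Z)$. Using (a) in the last step, we get
$$\mathsf E[A B_i] = \tfrac12\, \mathsf E\Big[T\big(W_1 \cdots W_{i-1} \, f(Z_0) f(Z_1) \cdots f(Z_{r-i})\big)\Big] = \tfrac12 P_{i-1}.$$
By (b), the event $h_{i,W,Z}(U) = f(U)$ has the same probability as the event $W_i \oplus B_i = f(Z_0)$. The latter occurs exactly when $A \neq B_i$. Hence
$$\Pr\big(h_{i,W,Z}(U) = f(U)\big) = \mathsf E[A + B_i - 2AB_i] = \tfrac12 + P_i - P_{i-1} \geq \tfrac12 + \tfrac{2}{3r}. \qquad \square$$

It remains to observe that every input on which a brute-force simulation errs supplies such a circuit $T$.

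*Proof of Theorem 2.* Fix $L \in \mathcal{RP}$. Choose a polynomial $r(n) \geq 1$ and a polynomial-time predicate $R(x,y)$, where $|y| = r(|x|)$, such that $R(x,\cdot)$ accepts at least $2/3$ of all $y$ if $x \in L$, and none otherwise. Fix $\gamma > 0$ and an integer $c > 3/\gamma$. The machine $M$ works as follows.

> On input $x$ of length $n$, let $m = \lfloor n^{1/c} \rfloor$. Accept if and only if $R\big(x, f(z_1) \cdots f(z_{r(n)})\big) = 1$ for some $k \leq m$, some circuit $f$ with $k$ inputs and size at most $m$, and some $z \in S_k$.

This takes time $2^{O(m^3)} n^{O(1)}$, which is below $2^{n^\gamma}$ for large $n$. The machine never accepts a string outside $L$, so it errs only on members of $L$ that it rejects. Call these strings *missed*.

Suppose that $M$ does not weakly approximate $L$. Then there are a polynomial-time samplable ensemble $D$, a polynomial $q$ and a positive integer $n_0$ such that, for all $n \geq n_0$, a string drawn from $D_n$ is missed with probability at least $1/q(n)$. We show that the following algorithm weakly learns boolean circuits.

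> On input $k, s, \delta$, set $n = n_0 + (k+s)^c$, $r = r(n)$ and $\epsilon = 1/(3r)$.
>
> 1. Run $N = \lceil 2q(n)/(\epsilon\delta) \rceil$ independent rounds. In each, draw $x$ from $D_n$, $w \in_{\mathcal U} \{0,1\}^r$ and $z \in_{\mathcal U} S_k$. List the $r$ circuits $h_{1,w,z}, \ldots, h_{r,w,z}$ given by (1) for $T = R(x,\cdot)$.
> 2. Request $\ell = \lceil 8rN/(\epsilon^2\delta) \rceil$ random examples, and output a listed circuit that is correct on the largest number of them.

The running time is polynomial in $k$, $s$ and $1/\delta$. Fix a target $f$ with $k$ inputs and circuit size at most $s$.

**Claim 1.** *Each round lists a circuit of advantage at least $\epsilon$ with probability at least $\epsilon/q(n)$.*

*Proof.* With probability at least $1/q(n)$ the round draws a missed string $x$. Fix such an $x$. Since $k, s \leq n^{1/c}$, the machine $M$ tries a circuit for $f$ on input $x$, together with every stream in $S_k$. So $T = R(x,\cdot)$ satisfies the assumption of Lemma 3. As no advantage exceeds $1$, the index $i$ from the lemma satisfies
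$$2\epsilon \leq \mathsf E\big[\mathrm{adv}(h_{i,W,Z})\big] \leq \epsilon + \Pr\big(\mathrm{adv}(h_{i,W,Z}) \geq \epsilon\big).$$
The last probability is therefore at least $\epsilon$. $\square$

By the claim, the list lacks a circuit of advantage at least $\epsilon$ with probability at most $e^{-N\epsilon/q(n)} \leq e^{-2/\delta} \leq \delta/2$. For any fixed list, Chebyshev's inequality shows that Step 2 measures all $rN$ advantages to within $\epsilon/4$, except with probability at most $4rN/(\ell\epsilon^2) \leq \delta/2$.

Thus, with probability at least $1-\delta$, the output has advantage at least $\epsilon/2 = 1/(6r(n))$, which is the inverse of a polynomial in $k$ and $s$. This contradicts the hypothesis of the theorem, so $M$ weakly approximates $L$. $\square$

Combining Theorems 1 and 2 gives the version for ordinary pac-learning, as in [KLS99].

**Corollary 4.** *If boolean circuits are not learnable, then every language in $\mathcal{RP}$ has weak subexponential-time approximations.*

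## References

[BEHW87] A. Blumer, A. Ehrenfeucht, D. Haussler, and M. K. Warmuth. Occam's razor. *Information Processing Letters*, 24(6):377–380, 1987.

[BFKL93] A. Blum, M. Furst, M. Kearns, and R. J. Lipton. Cryptographic primitives based on hard learning problems. In *Advances in Cryptology, CRYPTO '93*, pages 278–291, 1993.

[BL93] D. Boneh and R. J. Lipton. Amplification of weak learning under the uniform distribution. In *Proc. 6th ACM Conference on Computational Learning Theory*, pages 347–351, 1993.

[BM84] M. Blum and S. Micali. How to generate cryptographically strong sequences of pseudorandom bits. *SIAM Journal on Computing*, 13(4):850–864, 1984.

[Can05] A. Canteaut. Combination generator. In *Encyclopedia of Cryptography and Security*. Springer, 2005.

[CIKK16] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *Proc. 31st Conference on Computational Complexity*, pages 10:1–10:24, 2016.

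[EGH07] D. Eppstein, M. T. Goodrich, and D. S. Hirschberg. Improved combinatorial group testing algorithms for real-world problem sizes. *SIAM Journal on Computing*, 36(5):1360–1375, 2007.

[GNO26] H. Goldberg, M. Nanashima, and I. C. Oliveira. Learning, compression, and meta-complexity. arXiv:2610.16535, 2026.

[HW79] G. H. Hardy and E. M. Wright. *An Introduction to the Theory of Numbers*. Oxford University Press, fifth edition, 1979.

[IW98] R. Impagliazzo and A. Wigderson. Randomness vs. time: Derandomization under a uniform assumption. In *Proc. 39th IEEE Symposium on Foundations of Computer Science*, pages 734–743, 1998.

[KLS99] J. Köbler, W. Lindner, and R. Schuler. Derandomizing RP if Boolean circuits are not learnable. Manuscript, June 1999.

[NW94] N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167, 1994.

[Yao82] A. C. Yao. Theory and applications of trapdoor functions. In *Proc. 23rd IEEE Symposium on Foundations of Computer Science*, pages 80–91, 1982.
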